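\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\spn}{\operatorname{span}}

\title{Minimax-Optimal Use of Directional Hints\\ in Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much directional hints can accelerate smooth nonconvex optimization from function values. In each of $T$ iterations, the algorithm sees a $k$-dimensional subspace of $\R^d$ at an unknown angle $\theta_t$ to the gradient and may evaluate the objective $q$ times. We give an algorithm whose squared gradient norm is of order $L\Delta/\Gamma$. Here $L$ is the smoothness, $\Delta$ is the initial gap, and $\Gamma=1+Tq/d+\sum_I\max_{t\in I}\cos^2\theta_t$, with $I$ ranging over consecutive blocks of $\lceil k/q\rceil$ iterations. The algorithm needs no information about the angles and works even for $q=1$. It improves the rate of Ryabchenko, Qian and Mou by a factor of up to order $d\log T$ and dispenses with their Lipschitz assumption. We then prove a matching lower bound for all randomized algorithms and every prescribed sequence of hint qualities, provided $d\gtrsim\Gamma\log d$. In this regime, hints with $\cos^2\theta_t\ge\rho$ make the query complexity of finding an $\epsilon$-stationary point $\Theta(\min\{d,k/\rho\}L\Delta/\epsilon^2)$.
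\end{abstract}

\section{Introduction}

When an objective is available only through a simulator or an experiment, its descent directions must be inferred from function values. In the worst case this costs a factor of the dimension $d$ relative to gradient descent. A surrogate model can lower the cost by proposing directions, but the user rarely knows how reliable these proposals are.

\citet{rqm} model such advice as a sequence of $k$-dimensional subspaces, at angles $\theta_t$ to the gradients along the trajectory. Their main result (Theorem~4.4) concerns an $L$-smooth, $B$-Lipschitz objective with initial gap $\Delta$, in dimension $d\ge\log(2T^2)$. With $k+O(\log T)$ queries per iteration, their method CV-ZOD returns $\bar x$ with
\begin{equation}\label{eq:old}
\E\norm{\nabla f(\bar x)}^2\le C\,\E\left[\frac{(L\Delta+B^2)\log(2T)}{\sum_{t=1}^T\min\{1,\,1/(d\sin^2\theta_t)\}}\right].
\end{equation}
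This bound is dimension-free only for almost exact hints, those with $\sin^2\theta_t=O(1/d)$. At a constant angle of $45^\circ$ it is of the same order as with no hints. It also does not cover budgets smaller than $k$, and no lower bound accompanies it. We therefore ask:
\begin{center}
\emph{For a given query budget, what is the best rate that directional hints allow,\\ and can it be reached without knowing their quality?}
\end{center}

We answer this question up to absolute constants in high dimension. The paper makes three contributions.
\begin{enumerate}
\item \textbf{A subspace descent framework (Section~\ref{sec:framework}).} We pair a projected gradient step with a weight, costing four queries, that decides how likely the current point is to be returned. We also show that, at the budget of CV-ZOD, projected steps already remove $B$ and the logarithm from \eqref{eq:old} and replace each summand by at least $\cos^2\theta_t+1/d$.
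\item \textbf{An adaptive algorithm for every budget (Sections~\ref{sec:select} and~\ref{sec:upper}).} With any number $q\in[d]$ of queries per iteration, we obtain the rate $L\Delta/\Gamma$. For $q<k$ the algorithm cannot measure the gradient on every hint. It nevertheless competes with the \emph{best} hint in each block of $\lceil k/q\rceil$ iterations.
\item \textbf{A matching lower bound (Section~\ref{sec:lower}).} For every $k$, $q$ and quality sequence with $d\gtrsim\Gamma\log d$, no randomized algorithm has a better rate, even with exact values and unrestricted query points.
\end{enumerate}

\paragraph{Related work.}
Projecting the gradient onto the span of prior and random directions is due to \citet{meier} and \citet{cheng}; see \citet{kozak} for the unguided method and \citet{ghosh} for a recent guided one. \citet{cheng} compute the expected alignment of this estimator and derive rates for convex objectives, leaving the nonconvex case open. We use their descent step. Our hint selection is a knockout tournament with growing sample sizes, as in \citet{feige} and \citet{falahatgar}. Interleaving two runs to absorb a delay follows \citet{weinberger}, and returning a randomly chosen iterate follows \citet{ghadimi}.

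Without hints, \citet{xia} prove that $\Omega(dL\Delta/\epsilon^2)$ exact values are necessary when $d\gtrsim (L\Delta/\epsilon^2)\log(L\Delta/\epsilon^2)$. This is the case $\rho=0$ of Corollary~\ref{cor:queries}, under an equivalent dimension condition. Like theirs, our hard function is a randomly rotated chain in the spirit of \citet{carmon}, with gates that conceal each link until the previous one is located, and we analyze it by simulating a prefix of the chain. The new ingredient is a source of hints that meets every prescribed angle while revealing the hidden directions slowly. We know of no earlier lower bound for the model with hints.

\section{Problem setting}\label{sec:setting}

Let $f\colon\R^d\to\R$ be differentiable, bounded below and $L$-smooth:
\[
|f(y)-f(x)-\pair{\nabla f(x),y-x}|\le\tfrac L2\norm{y-x}^2\qquad\text{for all }x,y.
\]
In particular, $\norm{\nabla f(x)}^2\le 2L(f(x)-\inf f)$. The starting point $x_1$ satisfies $f(x_1)-\inf f\le\Delta$. We use the protocol of \citet{rqm} with an explicit query budget.

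\begin{center}
\fbox{\parbox{0.88\linewidth}{
\textbf{Directional hints under a query budget.} Fix $T\ge1$ and $k,q\in[d]$. For $t=1,\dots,T$:
\begin{enumerate}
\item The algorithm, located at $x_t$, receives a $k$-dimensional subspace $\cS_t\subseteq\R^d$.
\item It evaluates $f$ at up to $q$ points of its choice and picks $x_{t+1}$.
\end{enumerate}
It then returns a point $\bar x\in\R^d$.}}
\end{center}

Our algorithms submit one batch of queries per iteration. The lower bound also permits queries chosen one at a time.

\paragraph{Hint generation model.}
The environment is \emph{nonanticipating}: $\cS_t$ may depend on $f$, on $x_t$, on the whole past and on private randomness, but not on random choices that the algorithm has yet to make. The quality of the hint is $\cos^2\theta_t=\norm{P_{\cS_t}\nabla f(x_t)}^2/\norm{\nabla f(x_t)}^2$, taken to be $1$ if the gradient vanishes. As in \eqref{eq:old}, the angles are those along the algorithm's own trajectory.

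\paragraph{Effective horizon.}
Split $[T]$ into consecutive intervals of length $\ell$, the last possibly shorter, and call them \emph{$\ell$-blocks}. For $\rho\in[0,1]^T$ define
\[
M_\ell(\rho):=\sum_{\ell\text{-blocks }I}\ \max_{t\in I}\rho_t,\qquad w:=\lceil k/q\rceil,\qquad
\Gamma(\rho):=1+\frac{Tq}{d}+M_w(\rho).
\]
Its realized value is $\Gamma_T:=\Gamma(\cos^2\theta_1,\dots,\cos^2\theta_T)\le 3T$. An $\ell'$-block meets at most $\lceil\ell'/\ell\rceil+1$ of the $\ell$-blocks, so
\begin{equation}\label{eq:blocks}
M_\ell(\rho)\le(\lceil\ell'/\ell\rceil+1)\,M_{\ell'}(\rho).
\end{equation}

\paragraph{Additional notation.}
$P_V$ is the orthogonal projection onto $V$, and $C,c$ denote positive absolute constants. For a finite-difference radius $\tau>0$, put
\[
\zeta_0:=\tfrac12L\tau\sqrt d,\qquad \zeta:=4\sqrt d\,\zeta_0=2L\tau d,\qquad \Delta_\tau:=\Delta+L\tau^2d^2T.
\]
The radius can be arbitrarily small. Every radius allowed in Theorem~4.4 of \citet{rqm} gives $L\Delta_\tau\le L\Delta+B^2$.

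\section{Subspace framework for zeroth-order descent}\label{sec:framework}

Section~\ref{sec:prim} collects two estimators, and Section~\ref{sec:step} builds a weighted descent step from them. Section~\ref{sec:large} treats the simple case in which every hint can be measured in full. The proofs are in Appendix~\ref{app:framework}.

\subsection{Estimation primitives}\label{sec:prim}

For a unit vector $u$, write $\partial_u^\tau f(x):=(f(x+\tau u)-f(x))/\tau$. Let $V$ be a subspace with orthonormal basis $b_1,\dots,b_n$, and let $u_1,\dots,u_m$ be fresh independent uniform unit vectors in $V$. Define
\[
\widehat P(x,V):=\sum_{i=1}^n\partial^\tau_{b_i}f(x)\,b_i,\qquad
\widehat N(x,V,m):=\Big(\frac nm\sum_{i=1}^m\big(\partial_{u_i}^\tau f(x)\big)^2\Big)^{1/2}.
\]
Once $f(x)$ is known, these cost $n$ and $m$ queries. The first is the projection estimator of \citet{rqm}, and the second is a spherical version of their norm estimator.

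\begin{lemma}[Estimation errors]\label{lem:prim}
Let $g=\nabla f(x)$. Then $\norm{\widehat P(x,V)-P_Vg}\le\zeta_0$ and $|\widehat N(x,V,m)-\sqrt Z\norm{P_Vg}|\le\zeta_0$, where $Z\ge0$ is a random variable with $\E Z=1$ and $\E|\sqrt Z-1|\le\sqrt{2/m}$. If $m=4$, then $\E[1/Z]\le8$.
\end{lemma}

\subsection{The weighted descent step}\label{sec:step}

Given a point $z$ and a subspace $V$, the routine $\textsc{Step}(z,V)$ computes $\widehat g=\widehat P(z,V)$ and $D=(\norm{\widehat g}+2\zeta)^2$. It returns a new point and a weight,
\[
z^+:=z-\frac{\widehat g}{L},\qquad
\omega:=\min\Big\{1,\ \frac{D}{(\widehat N(z,\R^d,4)+\zeta/2)^2}\Big\}.
\]
The weight is a rough estimate of the regularized alignment
\[
\kappa(z,V):=\Big(\frac{\norm{P_V\nabla f(z)}+\zeta}{\norm{\nabla f(z)}+\zeta}\Big)^2\in\big[\cos^2\angle(\nabla f(z),V),\,1\big].
\]

\begin{lemma}[One step]\label{lem:step}
Let $g=\nabla f(z)$. Then:
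\begin{enumerate}
\item[(a)] $\norm{P_Vg}^2\le 2L(f(z)-f(z^+))+\zeta_0^2$ and $D\le4L(f(z)-f(z^+))+11\zeta^2$;
\item[(b)] $\E\omega\ge\kappa(z,V)/2$ and $\E[\omega]\norm g^2\le 8D$.
\end{enumerate}
\end{lemma}

Thus weight accumulates at the rate of the alignment, while the weighted squared gradients are paid for by the decrease of $f$. Truncating $\omega$ at $1$ gives both sums exponential tails, although each norm estimate uses only four samples.

\subsection{A first guarantee for large budgets}\label{sec:large}

Fix $r\in[d]$. In iteration $t$, draw a uniformly random $r$-dimensional subspace $\cR_t$, extend an orthonormal basis of it to one of $\cS_t+\cR_t$, and set $x_{t+1}=x_t-\widehat P(x_t,\cS_t+\cR_t)/L$. Return the iterate that minimizes $\norm{\widehat P(x_t,\cR_t)}$. This takes at most $k+r+1$ queries per iteration.

\begin{proposition}\label{prop:large}
If $r\ge\min\{d,24\log(2T)\}$, this method satisfies
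\[
\E\norm{\nabla f(\bar x)}^2\le\E\left[\frac{50L\Delta_\tau}{\sum_{t=1}^T(\cos^2\theta_t+r/d)}\right].
\]
\end{proposition}

A summand $\alpha=\min\{1,1/(d\sin^2\theta)\}$ of \eqref{eq:old} obeys $\alpha=\alpha\cos^2\theta+\alpha\sin^2\theta\le\cos^2\theta+1/d$. The proposition therefore improves on \eqref{eq:old} for every sequence of angles. At $\theta_t\equiv45^\circ$ it replaces $d\log T/T$ by $1/T$.

\section{Main results: the optimal rate for every budget}\label{sec:results}

The preceding method spends $k$ queries on each hint, whether or not it is useful. Section~\ref{sec:select} shows how to screen hints at constant average cost. Section~\ref{sec:upper} turns this into an algorithm for every $q$, and Section~\ref{sec:lower} shows that its rate is optimal. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Selecting among hints}\label{sec:select}

Suppose we have $h$ subspaces at a point $z$, where $h\le 2d$ is a power of two. The \emph{tournament} has stages $i=1,\dots,\log_2h$. In stage $i$, compute a fresh estimate $\widehat N(z,\cS,128i^4)$ for every surviving $\cS$, pair up the survivors, and keep the member of each pair with the larger estimate. Ties are broken arbitrarily.

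\begin{lemma}[Hint selection]\label{lem:select}
Besides $f(z)$, the tournament uses at most $38400h$ queries. Its winner $\widehat\cS$ satisfies $\E\,\kappa(z,\widehat\cS)\ge\frac19\max_{\cS}\kappa(z,\cS)$, where the maximum is over the $h$ entrants.
\end{lemma}

\subsection{Adaptive guarantees}\label{sec:upper}

Screening and measuring take many iterations, and the environment may supply its best hints during exactly those iterations. We therefore maintain two descent sequences. One collects hints while the queries are spent on the other.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Algorithm 1: Tournament Subspace Descent}\smallskip

Let $h\in\{1,2,4,\dots\}$ be minimal with $h\ge k/q$. Put $r=\max\{k,q\}$, $A=40000$, $W=Ah$ and $z_1=z_2=x_1$. Call the $W$-blocks \emph{windows}. Throughout window $b$, keep $x_t=z_b$.\smallskip

For $1\le b<\lfloor T/W\rfloor$, use the queries of window $b+1$ to carry out \emph{round $b$}:
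\begin{enumerate}
\item Choose one of the $A$ $h$-blocks of window $b$ uniformly at random. Run the tournament at $z_b$ on its hints, with winner $\widehat\cS_b$.
\item Draw a uniformly random $r$-dimensional subspace $\cR_b$ and set $V_b=\widehat\cS_b+\cR_b$.
\item Set $(z_{b+2},\omega_b)=\textsc{Step}(z_b,V_b)$.
\end{enumerate}
\textbf{Output:} give weight $1$ to $x_1$ and weight $\omega_b$ to $z_b$ for each round $b$, and sample $\bar x$ in proportion to the weights.}}
\end{center}

A round fits in a window. The value $f(z_b)$, the tournament and the norm estimate need at most $38400h+5$ iterations at one query each. The projection needs at most $2h$ more, because $\dim V_b\le2r\le2hq$.

\begin{theorem}[Adaptive upper bound]\label{thm:upper}
For all $d,T\ge1$, $k,q\in[d]$ and $\tau>0$, and every nonanticipating environment, Algorithm~1 satisfies
\begin{equation}\label{eq:main}
\E\big[\Gamma_T\,\norm{\nabla f(\bar x)}^2\big]\le CL\Delta_\tau .
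\end{equation}
In particular, for every $\rho\in[0,1]^T$ such that $\cos^2\theta_t\ge\rho_t$ almost surely for all $t$,
\begin{equation}\label{eq:profile}
\E\norm{\nabla f(\bar x)}^2\le\frac{CL\Delta_\tau}{\Gamma(\rho)}.
\end{equation}
Moreover, let $Y$ be the mean of $\norm{\nabla f(\bar x)}^2$ over the final sampling alone. Then
\begin{equation}\label{eq:tail}
\Pr\big(\Gamma_TY>C(1+u)L\Delta_\tau\big)\le2e^{-u}\qquad\text{for all }u\ge0,
\end{equation}
and $\E\norm{\nabla f(\bar x)}^2\le CL\Delta_\tau\log(2T)\,\E[1/\Gamma_T]$.
\end{theorem}

The algorithm is given neither $\rho$ nor $\Delta$. For $q\ge k$ we have $\Gamma_T=1+\sum_t(\cos^2\theta_t+q/d)$, so the last claim already implies \eqref{eq:old} with only $k$ queries per iteration.

For $q<k$, the average quality does not determine the rate. Take $q=1$ and $d=k^2$. One exact hint per $k$-block, at an unknown position, gives $\Gamma\asymp1+T/\sqrt d$. The constant sequence with the same average, $\rho_t=1/k$, gives only $\Gamma\asymp1+T/d$.

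\subsection{A matching lower bound}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Let $L,\Delta>0$, $k,q\in[d]$ and $\rho\in[0,1]^T$, and suppose $d\ge C\,\Gamma(\rho)\log(2d)$. For every randomized algorithm with $q$ queries per iteration, there are
\begin{itemize}
\item an $L$-smooth $f$ with $f(x_1)-\min f\le\Delta$ and $\sup_x\norm{\nabla f(x)}^2\le CL\Delta$, and
\item a nonanticipating environment with $\cos^2\theta_t\ge\rho_t$ almost surely for all $t$,
\end{itemize}
such that
\[
\Pr\Big(\norm{\nabla f(\bar x)}^2\ge\frac{cL\Delta}{\Gamma(\rho)}\Big)\ge\frac12 .
\]
\end{theorem}

The algorithm in this theorem may know $\rho$. Hence, in this range of dimensions, Algorithm~1 is minimax optimal for all quality sequences simultaneously, and adaptivity costs only a constant factor.

The hard function requires the algorithm to find about $\Gamma(\rho)$ hidden unit vectors in order. The environment places a fraction of about $\rho_t$ of the unknown part of the current vector in a subspace of dimension about $k$, orthogonal to everything measured during that stage. It reuses this subspace until the algorithm has located that fraction, which typically takes order $k$ queries. This reuse produces the maximum over blocks in $\Gamma$.

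\begin{corollary}[Query complexity]\label{cor:queries}
Suppose all hints have quality at least a number $\rho\in[0,1]$, and $C\le L\Delta/\epsilon^2\le d/(C\log(2d))$. The least total budget $Tq$ that guarantees $\E\norm{\nabla f(\bar x)}^2\le\epsilon^2$ is
\[
\Theta\Big(\min\Big\{d,\frac k\rho\Big\}\frac{L\Delta}{\epsilon^2}\Big).
\]
Algorithm~1 attains it with any $q\le k$ and sufficiently small $\tau$.
\end{corollary}

Even if $B^2\le L\Delta$, the multiplier of $L\Delta/\epsilon^2$ obtained from \eqref{eq:old} is $(k+\log T)\max\{1,d(1-\rho)\}\log T$.

\section{Discussion and future work}

The effective horizon $\Gamma$ gives the worst-case value of directional hints. Each query is worth $1/d$ of a gradient step, and each block of $\lceil k/q\rceil$ iterations adds the squared cosine of its best hint.

The upper bounds hold in all dimensions, whereas the lower bound requires $d\gtrsim\Gamma\log d$. We do not prove optimality for longer horizons; the fixed-dimension first-order bounds of \citet{zhou} may be a starting point there. Our hard environment also reacts to past queries, as the model allows, and hints from a fixed surrogate could be more useful. Finally, we have not optimized the constants in Algorithm~1 or tested it experimentally.

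\appendix

\section{Proofs for Section~\ref{sec:framework}: subspace framework}\label{app:framework}

The probabilistic facts used below are stated in Appendix~\ref{app:tech}.

\subsection{Proof of Lemma~\ref{lem:prim}}

Smoothness gives $|\partial_u^\tau f(x)-\pair{g,u}|\le L\tau/2$ for unit $u$. Choose a unit vector $e\in V$ with $P_Vg=\norm{P_Vg}e$, and let $Z=\frac nm\sum_i\pair{u_i,e}^2$. Both estimation errors are at most $L\tau\sqrt n/2\le\zeta_0$, the first by orthonormality and the second by the triangle inequality in $\R^m$.

Fact~\ref{fact:sphere} gives $\E Z=1$ and $\E|\sqrt Z-1|\le\E|Z-1|\le\sqrt{2/m}$. If $m=4$ and $Z\le t$, then $n\pair{u_i,e}^2\le4t$ for all four indices. This has probability at most $16t^2$, so $\E[1/Z]\le4+\int_4^\infty16y^{-2}\,dy=8$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}

Since $\widehat g\in V$, smoothness gives
\[
2L(f(z^+)-f(z))\le-2\pair{P_Vg,\widehat g}+\norm{\widehat g}^2=\norm{\widehat g-P_Vg}^2-\norm{P_Vg}^2 .
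\]
This proves the first part of (a). As $\zeta_0\le\zeta/4$, we have $D\le(\norm{P_Vg}+\frac94\zeta)^2\le2\norm{P_Vg}^2+\frac{81}8\zeta^2$, which yields the second part.

For (b), Lemma~\ref{lem:prim} gives $\sqrt D\ge\norm{P_Vg}+\zeta$ and
\[
\sqrt Z\norm g\le\widehat N(z,\R^d,4)+\zeta/2\le\sqrt{1+Z}\,(\norm g+\zeta).
\]
Hence $\omega\ge\kappa(z,V)/(1+Z)$ and $\omega\norm g^2\le D/Z$. Take expectations, using Jensen's inequality in the first bound.\qed

\subsection{Proof of Proposition~\ref{prop:large}}

Write $g_t=\nabla f(x_t)$, $H_0=2L\Delta+T\zeta_0^2$ and $S=\sum_t(\cos^2\theta_t+r/d)\le2T$. Summing Lemma~\ref{lem:step}(a) gives $\sum_t\norm{P_{\cS_t+\cR_t}g_t}^2\le H_0$. It also gives $f(x_t)\le f(x_1)+T\zeta_0^2/(2L)$, so $\norm{g_t}^2\le H_0$.

By Fact~\ref{fact:jl}, with probability at least $1-1/(2T)$,
\[
\tfrac12\norm{g_t}^2\le\tfrac dr\norm{P_{\cR_t}g_t}^2\le2\norm{g_t}^2\qquad\text{for all }t.
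\]
On this event $\norm{P_{\cS_t+\cR_t}g_t}^2\ge\max\{\cos^2\theta_t,r/(2d)\}\norm{g_t}^2$, and so $\min_t\norm{g_t}^2\le3H_0/S$. The statistic $\sqrt{d/r}\,\norm{\widehat P(x_t,\cR_t)}$ is within $\sqrt{d/r}\cdot L\tau\sqrt r/2=\zeta_0$ of $\sqrt{d/r}\,\norm{P_{\cR_t}g_t}$. Thus $\norm{\nabla f(\bar x)}\le2\min_t\norm{g_t}+2\sqrt2\zeta_0$, and
\[
\norm{\nabla f(\bar x)}^2\le(24H_0+32T\zeta_0^2)/S .
\]
The complementary event contributes at most $H_0/(2T)\le H_0\E[1/S]$ to the expectation. Finally, $25H_0+32T\zeta_0^2\le50L\Delta_\tau$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We prove the theorem first and Lemma~\ref{lem:select} afterwards. Sums over $b$ run over the rounds carried out and may be empty. Let $g_b=\nabla f(z_b)$, and let $D_b$ be the value of $D$ in round $b$. Let $\cG_b$ be generated by everything up to the end of window $b$. Round $b$ depends only on $\cG_b$ and fresh randomness, and its outcome is $\cG_{b+1}$-measurable. Put $H:=8L\Delta+11T\zeta^2\le44L\Delta_\tau$.

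\paragraph{Step 1: Pathwise bounds.}
The odd and the even $z_b$ form two sequences of steps starting at $x_1$. Telescoping Lemma~\ref{lem:step}(a) along each gives
\[
\sum_bD_b\le H,\qquad \norm{g_b}^2\le2L(f(z_b)-\inf f)\le2L\Delta+T\zeta_0^2\le H.
\]
Also $\norm{\nabla f(x_1)}^2\le H$, so $Y\le H$.

\paragraph{Step 2: Weighted gradients.}
The variable $\omega_b\norm{g_b}^2/H$ lies in $[0,1]$. By Lemma~\ref{lem:step}(b), its mean given $\cG_b$ and $V_b$ is at most $8D_b/H$. These means sum to at most $8$. Lemma~\ref{lem:mart} gives, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:num}
\Big(1+\sum_b\omega_b\Big)Y=\norm{\nabla f(x_1)}^2+\sum_b\omega_b\norm{g_b}^2\le(17+u)H.
\end{equation}

\paragraph{Step 3: Total weight.}
Since $\kappa$ is monotone in the subspace, $\kappa(z_b,V_b)\ge\frac12\kappa(z_b,\widehat\cS_b)+\frac12\kappa(z_b,\cR_b)$. All hints of window $b$ were received at $z_b$. Lemmas~\ref{lem:step}(b) and~\ref{lem:select} and Fact~\ref{fact:jl} therefore give
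\[
\E[\omega_b\mid\cG_b]\ge\frac1{36A}\sum_{h\text{-blocks }I\text{ in window }b}\ \max_{t\in I}\cos^2\theta_t+\frac r{4d}.
\]
There are at least $T/W-2$ rounds, and their windows cover all but at most $2A$ of the $h$-blocks. The choice of $h$ gives $hq/2\le r\le d$ and $w\le h<2w$. Evaluating $M_\ell$ at the realized qualities, \eqref{eq:blocks} gives $M_w\le3M_h$. Hence
\[
\sum_b\E[\omega_b\mid\cG_b]\ge\frac{M_h-2A}{36A}+\frac{Tq}{8Ad}-\frac12\ge\frac{\Gamma_T}{108A}-1 .
\]
By Lemma~\ref{lem:mart}, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:den}
\frac{\Gamma_T}{216A}\le1+\sum_b\omega_b+u .
\end{equation}

\paragraph{Step 4: Combining the bounds.}
Multiply \eqref{eq:den} by $Y$, and use \eqref{eq:num} and $Y\le H$. With probability at least $1-2e^{-u}$ we obtain $\Gamma_TY\le216A(17+2u)H$, which is \eqref{eq:tail}. Integrating the tail gives \eqref{eq:main}, because $\Gamma_T$ is determined before the final sampling. Monotonicity of $\Gamma$ gives \eqref{eq:profile}. For the last claim, take $u=\log(2T)$. The exceptional event contributes at most $H/T\le3H\,\E[1/\Gamma_T]$ to $\E Y$.\qed

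\subsection{Proof of Lemma~\ref{lem:select}}

The number of queries is at most $\sum_{i\ge1}128i^4h/2^{i-1}=38400h$. Let $a_i$ be the largest value of $\norm{P_\cS\nabla f(z)}$ among the survivors of stage $i$, and let $a_0$ be the largest value among all entrants.

Condition on the entrants to stage $i$, and consider the match of a subspace attaining $a_{i-1}$. The true value of its winner is at least $a_{i-1}$ minus the two absolute estimation errors. By Lemma~\ref{lem:prim}, each error has mean at most $a_0/(8i^2)+\zeta_0$. Sum over the stages, using $\sum_i i^{-2}<2$ and $\log_2h\le\log_2(2d)\le2\sqrt d$. This gives $\E\norm{P_{\widehat\cS}\nabla f(z)}\ge a_0/2-\zeta$, and therefore
\[
\E\norm{P_{\widehat\cS}\nabla f(z)}+\zeta\ge\max\{a_0/2,\zeta\}\ge(a_0+\zeta)/3 .
\]
Divide by $\norm{\nabla f(z)}+\zeta$, square, and apply Jensen's inequality.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

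Translate so that $x_1=0$. Write $\Gamma=\Gamma(\rho)$ and set
\[
N:=\lceil33000\,\Gamma\rceil+1,\qquad R:=6\sqrt N,\qquad\eta:=10^{-4}.
\]
For large $C$, the dimension condition ensures $N\le d/8$ and $d\ge40$. We construct a normalized function, then the hints, and rescale at the end.

\subsection{The hard function}

Fix a $C^\infty$ function $s$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$ and $0\le s'\le2$. Define
\begin{gather*}
\sigma(y)=s(y/\eta-1),\qquad \Sigma(y)=\int_0^y\sigma(t)\,dt,\qquad G(Q)=s(2-8Q),\\
\Lambda(y)=3\eta\int_y^\infty s(t/\eta+2)\,s(3-t/\eta)\,dt .
\end{gather*}
These functions have the following properties.
\begin{itemize}
\item $\sigma=\Sigma=0$ on $(-\infty,\eta]$, and $\sigma=1$ on $[2\eta,\infty)$.
\item $G=1$ on $(-\infty,1/8]$, $G=0$ on $[1/4,\infty)$, and $|G'|\le16$.
\item $0\le\Lambda\le15\eta^2$ and $-3\eta\le\Lambda'\le0$. Also $\Lambda'=-3\eta$ on $[-\eta,2\eta]$ and $\Lambda=0$ on $[3\eta,\infty)$.
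\end{itemize}
Let $\phi(x)=\frac12\norm x^2$ for $\norm x\le2R$ and $\phi(x)=2R\norm x-2R^2$ otherwise. Let $\chi(x)=s(2-\norm x/R)$. Given orthonormal vectors $v_1,\dots,v_N$, write $y_i=\pair{v_i,x}$. For $1\le i\le j\le N$ put
\begin{gather*}
e_j(x)=x-\sum_{l\le j}\sigma(y_l)v_l,\qquad Q_{j,i}(x)=\norm{e_j(x)}^2+\sum_{l<i}(y_l-1)^2,\\
F_j(x)=\phi(x)-\chi(x)\sum_{i\le j}\Sigma(y_i)+\sum_{i\le j}G(Q_{j,i}(x))\,\Lambda(y_i).
\end{gather*}
The hard function is $F:=F_N$. Note that
\begin{equation}\label{eq:e}
\norm{e_j(x)}^2=\norm x^2+\sum_{l\le j}\big(\sigma(y_l)^2-2y_l\sigma(y_l)\big).
\end{equation}
So $F_j(x)$ is determined by $\norm x,y_1,\dots,y_j$. Its gradient is a linear combination of $x,v_1,\dots,v_j$ with coefficients determined by the same numbers.

\begin{lemma}\label{lem:hard}
There is an absolute constant $L_0$ such that, for every orthonormal frame:
\begin{enumerate}
\item[(a)] $\nabla F$ is $L_0$-Lipschitz, $\norm{\nabla F}\le L_0\sqrt N$, and $F(0)-\min F\le N$.
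\item[(b)] If $\norm x\ge R$ or $y_N<2\eta$, then $\norm{\nabla F(x)}\ge\eta$.
\item[(c)] Let $j<N$. Suppose that either $\norm x>2R$, or else $\norm{x-\sum_{l\le j}v_l}>1/2$ and $y_l<\eta$ for all $l>j$. Then $F=F_j$ near $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $e=e_N$, $Q_i=Q_{N,i}$, $\Psi=\sum_i\Sigma(y_i)$ and $\psi_i=G(Q_i)\Lambda(y_i)$.

(a) The smooth function $\psi_i$ is supported in the closed set $X_i=\{Q_i\le1/4,\ y_i\le3\eta\}$. These sets are disjoint, because $Q_{i'}\le1/4$ forces $y_i\ge1/2$ for all $i<i'$. They lie in the ball of radius $\sqrt N+1/2<R$. The Jacobian of $e$ has norm at most $2/\eta$, so $\norm{\nabla Q_i}\le2/\eta+1\le3/\eta$ on $X_i$. Therefore, everywhere,
\begin{equation}\label{eq:gate}
\Big\lVert\sum_i\nabla\psi_i\Big\rVert\le3\eta+16\cdot15\eta^2\cdot\frac3\eta=723\eta .
\end{equation}
The function $\sigma(y)^2-2y\sigma(y)$ has bounded second derivative. By \eqref{eq:e} and orthonormality, $\norm{\nabla^2Q_i}\le C$. Disjointness then gives $\norm{\sum_i\nabla^2\psi_i}\le C$.

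Next, $0\le\Psi\le\sqrt N\norm x$, $\norm{\nabla\Psi}\le\sqrt N$ and $\norm{\nabla^2\Psi}\le2/\eta$. The cutoff $\chi$ vanishes for $\norm x\ge2R$ and satisfies $\norm{\nabla\chi}\le2/R$ and $\norm{\nabla^2\chi}\le C/R^2$. Hence $\norm{\nabla(\chi\Psi)}\le5\sqrt N$ and $\norm{\nabla^2(\chi\Psi)}\le C$. The gradient of $\phi$ is $1$-Lipschitz and has norm $\min\{\norm x,2R\}$. This proves both derivative bounds. Finally, $F$ is coercive, $F\ge-N/2$, and $F(0)\le15\eta^2$.

(b) If $\norm x\ge R$, then $\norm{\nabla F}\ge R-5\sqrt N\ge1$. Suppose instead that $\norm x<R$, $y_N<2\eta$ and $\norm{\nabla F(x)}<\eta$. Here $\nabla F=e+\sum_i\nabla\psi_i$, so \eqref{eq:gate} gives $\norm e<724\eta<1/4$.

Let $i$ be the first index with $y_i<2\eta$. For $l<i$ we have $\pair{e,v_l}=y_l-1$, so $Q_i\le2\norm e^2<1/8$. Thus $x\in X_i$ and $G(Q_i)=1$ near $x$. It follows that
\[
\pair{\nabla F(x),v_i}=y_i-\sigma(y_i)+\Lambda'(y_i)\le-\eta,
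\]
by considering the cases $y_i<-\eta$ and $-\eta\le y_i<2\eta$. This is a contradiction.

(c) Both hypotheses are open conditions on $x$, so it suffices to show $F(x)=F_j(x)$. If $\norm x>2R$, both equal $\phi(x)$. In the other case, $e=e_j$ and $\Sigma(y_l)=0$ for $l>j$. Suppose $Q_i\le1/4$ for some $i>j$. Then $y_l\ge1/2$ for all $l\le j$, so $x-\sum_{l\le j}v_l=e$ has norm at most $1/2$, contrary to the hypothesis. Hence $\psi_i(x)=0$ for all $i>j$.
\end{proof}

\subsection{The hints and the proof of the theorem}

Draw $(v_1,\dots,v_N)$ uniformly among orthonormal frames. We first run the algorithm in a simulation whose answers come from the functions $F_j$. Step~5 transfers the conclusion to $F$.

\paragraph{Step 1: State and invariant.}
The simulation keeps an index $j$ and an orthogonal decomposition $\R^d=K\oplus E\oplus U$ with $v_1,\dots,v_{j-1}\in K$. Initially $j=1$ and $U=\R^d$. The component of $v_j$ in $K$ is regarded as known, and $E$ is the space used for hints. Write
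\[
m_E=\norm{P_Ev_j}^2,\qquad m_U=\norm{P_Uv_j}^2,\qquad
\Phi=\norm{P_Kv_j}^2+\frac{\dim K-(j-1)}d .
\]
The \emph{state} consists of $j,K,E,U,v_1,\dots,v_{j-1},P_Kv_j,m_E,m_U$. The \emph{record} consists of the algorithm's random seed and all states so far. There are four operations. The choice of operation and its arguments will always be determined by the record.
\begin{itemize}
\item $\textsc{Probe}(x)$ moves $\spn\{P_Ex\}$ from $E$ to $K$ and $\spn\{P_Ux\}$ from $U$ to $K$. Afterwards $x\in K$.
\item \textsc{Close} moves all of $E$ to $K$.
\item $\textsc{Open}(n,\alpha)$ requires $E=\{0\}$, $1\le n<\dim U$ and $\alpha\in[0,1]$. By a fixed measurable rule applied to the state, take an $n$-dimensional $E_0\subset U$ and a vector $p_0\in U$ with $\norm{p_0}^2=m_U$ and $\norm{P_{E_0}p_0}^2=\alpha m_U$. Draw $O$ uniformly among the orthogonal maps of $U$ with $Op_0=P_Uv_j$, and move $OE_0$ from $U$ to $E$. Afterwards $m_E=\alpha(m_E+m_U)$.
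\item \textsc{Advance} increases $j$ by one and then resets $K=\spn\{v_1,\dots,v_{j-1}\}$, $E=\{0\}$ and $U=K^\perp$. Afterwards $\Phi=0$.
\end{itemize}
The following properties hold initially and after every operation.
\begin{enumerate}
\item[(I1)] Given the record, $P_Ev_j$ and $P_Uv_j$ are independent and uniform on the spheres of radii $\sqrt{m_E}$ in $E$ and $\sqrt{m_U}$ in $U$.
\item[(I2)] Given the record and $v_j$, the later vectors form a uniform orthonormal frame in $\spn\{v_1,\dots,v_j\}^\perp$.
\end{enumerate}
Indeed, the first three operations use only the record, $v_j$ and independent randomness, so they preserve (I2). \textsc{Advance} adds only the old $v_j$ to the record, so both properties then follow from (I2).

It remains to check (I1) for the first three operations. \textsc{Probe} conditions each spherical vector on at most one coordinate, and \textsc{Close} conditions on one of two independent vectors. Both preserve (I1). In \textsc{Open}, the vector $P_Uv_j$ is uniform on its sphere, so $O$ is Haar distributed given the old record. The new record adds only $OE_0$. Given $OE_0$, the law of $O$ is invariant under left multiplication by separate orthogonal maps of $OE_0$ and of its complement in the old $U$. Applying this to $Op_0$ gives (I1).

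\paragraph{Step 2: Answering queries.}
To \emph{handle} a point $x$, run $\textsc{Probe}(x)$. Then, while $\Phi\ge1/2$, run \textsc{Advance} followed by $\textsc{Probe}(x)$. The simulation \emph{aborts} as soon as $j=N$. We handle every iterate, every query and the output, in order of appearance. There are at most $T(q+1)+1\le3Tq$ such points.

After $x$ has been handled, $x\in K$ and $\Phi<1/2$. Consequently
\begin{equation}\label{eq:far}
\Big\lVert x-\sum_{l\le j}v_l\Big\rVert\ge\norm{v_j-P_Kv_j}>\frac12 .
\end{equation}
Since $y_j=\pair{P_Kv_j,x}$, the record determines $F_j(x)$. We give this value as the answer if $x$ is a query. The record also determines $a\in K$ and $\beta\in\R$ with $\nabla F_j(x)=a+\beta v_j$.

\paragraph{Step 3: Producing hints.}
After handling $x_t$, let $g=\nabla F_j(x_t)=a+\beta v_j$ and act as follows.

\emph{Case 1: $k<32q$.} Put $n=1$. Run $\textsc{Open}(1,\rho_t)$ and then \textsc{Close}.

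\emph{Case 2: $k\ge32q$.} Put $n=\lfloor k/8\rfloor$ and $\ell=\lfloor n/(4q)\rfloor\ge1$. Let $\bar\rho$ be the maximum of $\rho$ over the $\ell$-block containing $t$. If $m_E<\bar\rho(m_E+m_U)$, we \emph{renew}: run \textsc{Close} and then $\textsc{Open}(n,\min\{1,2\bar\rho\})$. In addition, run \textsc{Close} at the end of each $\ell$-block, after its queries.

In both cases, $\cS_t$ is a $k$-dimensional subspace containing $E$ and $P_Kg=a+\beta P_Kv_j$, chosen from these by a fixed measurable rule. This is possible because $\dim E\le k-1$, and the hint is determined by the record. We have $m_E\ge\rho_t(m_E+m_U)$ just before \textsc{Close} in Case~1, and when the hint is issued in Case~2. With these values of $m_E$ and $m_U$,
\begin{equation}\label{eq:valid}
\norm{g-P_{\cS_t}g}^2\le\norm{P_Ug}^2=\beta^2m_U\le(1-\rho_t)\beta^2(m_E+m_U)\le(1-\rho_t)\norm g^2 .
\end{equation}

We check the dimensions. After a point is handled, $\dim K\le d/2+N\le5d/8$ and $\dim E\le n\le d/8$. So $\dim U\ge d/4>n$, as \textsc{Open} requires. At most one \textsc{Open} precedes the next probe, and \textsc{Advance} leaves $\dim U\ge d-N$. Hence $\dim U\ge d/8$ at the start of every probe.

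\paragraph{Step 4: Counting advances.}
Let $J\le N-1$ be the number of advances. Each resets $\Phi$ from at least $1/2$ to $0$. Thus $J/2$ is at most the total increase of $\Phi$ caused by \textsc{Probe} and \textsc{Close}.

There are at most $3Tq+J$ probes. A probe raises $\dim K$ by at most $2$. By (I1), the squared norm of the part of $v_j$ that it moves from $U$ to $K$ has conditional mean at most $1/\dim U\le8/d$. These two effects contribute at most $10(3Tq+\E J)/d$ in expectation. Let $\Xi$ be the remaining increase, which comes from \textsc{Close} and from the part of $m_E$ removed by probes.

In Case~1, $E=\{0\}$ at every probe and $w\le32$. By \eqref{eq:blocks},
\[
\Xi\le\sum_t(\rho_t+1/d)\le33M_w(\rho)+Tq/d.
\]

In Case~2, fix an $\ell$-block. Throughout it, $m_E\le2\bar\rho$. It has at most $\ell(q+1)\le n/2$ handled points, and each causes at most one probe with $E\ne\{0\}$. So $\dim E\ge n/2$ at each such probe. Let $\xi$ be the fraction of $m_E$ that the probe removes, with $\xi=0$ if $m_E=0$. By (I1), its conditional mean is at most $2/n$. The sum of these fractions over the block therefore has mean at most $1$, and the probes contribute at most $2\bar\rho$ to $\E\Xi$.

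Now consider a renewal that closes a nonzero $E$. This space was opened in the same block and with the same $j$, with initial values $m_E^0$ and $m_U^0$. Only probes have occurred since, so neither value has grown. If $2\bar\rho\ge1$, then $m_U^0=0$ and the renewal test cannot hold. Hence $2\bar\rho<1$ and
\[
m_E<\bar\rho(m_E^0+m_U^0)=m_E^0/2 .
\]
The fractions $\xi$ during the lifetime of this space thus sum to more than $1/2$. The lifetimes are disjoint, so the expected number of such renewals in the block is at most $2$. There is one further \textsc{Close} at the end of the block. Each of these operations raises $\Phi$ by at most $2\bar\rho+n/d$.

The block therefore contributes at most $8\bar\rho+3n/d$ to $\E\Xi$. Since $\ell\ge n/(8q)\ge k/(128q)\ge w/256$, \eqref{eq:blocks} gives
\[
\E\Xi\le8M_\ell(\rho)+\frac{3n}d\Big(\frac T\ell+1\Big)\le2056M_w(\rho)+\frac{24Tq}d+1 .
\]

In both cases $\frac12\E J\le2056\,\Gamma+\frac{10}d\E J$, so $\E J\le8224\,\Gamma$. By Markov's inequality, the simulation aborts with probability at most $8224\,\Gamma/(N-1)\le1/4$.

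\paragraph{Step 5: From the simulation to the true function.}
Say that an \emph{accident} occurs if, just after a point $x$ with $\norm x\le2R$ has been handled, $\pair{v_l,x}\ge\eta$ for some $l>j$. By (I2), each such $v_l$ is conditionally a uniform unit vector in a space of dimension at least $d/2$. Fact~\ref{fact:sphere} and a union bound give
\[
\Pr(\text{accident})\le3TqN\exp\Big(-\frac{\eta^2d}{576N}\Big)\le3d^3\exp\Big(-\frac{\eta^2d}{576N}\Big)\le\frac14 .
\]
Here we used $Tq\le d\Gamma\le d^2$, and then $d\ge C\Gamma\log(2d)$ with $C$ large.

Until the first abort or accident, \eqref{eq:far} and Lemma~\ref{lem:hard}(c) show that $F_j$ and $F$ have the same value and gradient at each handled point. The actual environment applies the operations above to the points chosen by the algorithm and issues the same hints. After an abort or accident, it instead supplies a subspace containing $\nabla F(x_t)$. It uses only the frame, its own randomness, the past points and $x_t$, so it is nonanticipating. By \eqref{eq:valid}, it always satisfies $\cos^2\theta_t\ge\rho_t$.

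With probability at least $1/2$ there is neither an abort nor an accident. The actual and simulated runs then coincide and end with $j<N$. So $\norm{\bar x}>2R$ or $\pair{v_N,\bar x}<\eta$, and Lemma~\ref{lem:hard}(b) gives $\norm{\nabla F(\bar x)}\ge\eta$. By averaging, some fixed frame has $\Pr(\norm{\nabla F(\bar x)}\ge\eta)\ge1/2$.

\paragraph{Step 6: Rescaling.}
Let $\lambda^2=LN/(L_0\Delta)$ and $f(x)=\frac\Delta NF(\lambda x)$. An algorithm for $f$ induces one for $F$ with the same budget, and angles are unchanged. We apply Steps~1--5 to the induced algorithm. By Lemma~\ref{lem:hard}(a), $f$ is $L$-smooth with initial gap at most $\Delta$, and
\[
\norm{\nabla f(x)}^2=\frac{L\Delta}{L_0N}\norm{\nabla F(\lambda x)}^2\le L_0L\Delta .
\]
With probability at least $1/2$, the output satisfies $\norm{\nabla f(\bar x)}^2\ge\eta^2L\Delta/(L_0N)\ge cL\Delta/\Gamma$.\qed

\subsection{Proof of Corollary~\ref{cor:queries}}

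Put $\mu=1/d+\rho/k$, so that $1/\mu\asymp\min\{d,k/\rho\}$. The constant sequence has $\Gamma=1+Tq/d+\rho\lceil T/w\rceil$. For $q\le k$ we have $w\le2k/q$, so $\Gamma\ge Tq\mu/2$. The upper bound follows from \eqref{eq:profile}.

For every $q$ we have $\Gamma\le2+Tq\mu$. Suppose $Tq\mu\le c'L\Delta/\epsilon^2$ for a small absolute constant $c'$. If the constant $C$ in the corollary is large, then $\Gamma\le2c'L\Delta/\epsilon^2$ and Theorem~\ref{thm:lower} applies. It gives $\E\norm{\nabla f(\bar x)}^2\ge c\epsilon^2/(4c')>\epsilon^2$.\qed

\section{Technical preliminaries}\label{app:tech}

\begin{fact}\label{fact:sphere}
Let $X$ be a coordinate of a uniform unit vector in $\R^n$. Then $\E[nX^2]=1$ and $\operatorname{Var}(nX^2)\le2$. For $t>0$, we have $\Pr(nX^2\le t)\le\sqrt t$ and $\Pr(X\ge t)\le e^{-nt^2/2}$.
\end{fact}

The variance bound follows from $\E X^4=3/(n(n+2))$. The small-ball bound is immediate for $n=1$. For $n=2$ it follows from $\frac2\pi\arcsin y\le y$ on $[0,1]$, and for $n\ge3$ from the bound $\sqrt{n/(2\pi)}$ on the density of $X$. The last inequality is the spherical cap bound \citep[Lemma~2.2]{ball}.

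\begin{fact}\label{fact:jl}
Let $\cR$ be a uniformly random $r$-dimensional subspace of $\R^d$ and $e$ a fixed unit vector. Then $\E\norm{P_\cR e}^2=r/d$, and $\frac dr\norm{P_\cR e}^2\in[1/2,2]$ with probability at least $1-2e^{-r/12}$. If $r=d$, the latter holds surely.
\end{fact}

The mean follows from symmetry. The tail bound is Lemma~2.2 of \citet{dg} with ratios $1/2$ and $2$.

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_m\in[0,1]$ be adapted to a filtration $(\mathcal H_i)$, and let $\mu_i=\E[X_i\mid\mathcal H_{i-1}]$. For $u\ge0$, each of the inequalities
\[
\sum_iX_i\le2\sum_i\mu_i+u,\qquad\sum_iX_i\ge\frac12\sum_i\mu_i-u
\]
holds with probability at least $1-e^{-u}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Successive conditioning shows that $\exp\sum_i(X_i-2\mu_i)$ and $\exp\sum_i(\mu_i/2-X_i)$ have mean at most $1$. Apply Markov's inequality.
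\end{proof}

\end{document}
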